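# Fitting a nearly constant elliptic coefficient to point data is NP-hard under any constant relaxation of the bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of fitting the coefficient $q$ in $-\nabla\cdot(q\nabla u)=f$, on a cube of any dimension $d\ge2$, to point values of $u$. The source and the measurement points are part of the input. For any fixed $\varepsilon>0$ and $\Lambda\ge2$, two kinds of data are shown to be NP-hard to distinguish. Data of the first kind are reproduced almost exactly by a coefficient of bounded variation within $\varepsilon$ of the constant 1. Data of the second kind are not reproduced, to an inverse polynomial tolerance, by any measurable coefficient between $1/\Lambda$ and $\Lambda$, even an anisotropic one. Unless P = NP, therefore, an accurate initial guess and an arbitrarily large constant relaxation of the bounds do not suffice for fitting in polynomial time. The hard instances have sign-changing sources.

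**Key words.** parameter identification, elliptic equation, point measurements, hardness of approximation

**AMS subject classifications.** 35R30, 65N21, 68Q17

## 1. Introduction

This paper concerns the computational cost of identifying the coefficient $q$ in

$$-\nabla\cdot(q\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega\tag{1.1}$$

from the values of $u$ at finitely many points. In groundwater hydrology $q$ is the transmissivity, $f$ describes recharge and pumping, and $u$ is read at observation wells.

Building on Ito and Kunisch [9], Chen and Zou [4] recover discontinuous coefficients by minimizing

$$\frac12\int_\Omega q|\nabla u(q)-\nabla z|^2dx+\beta\int_\Omega|Dq|\quad\text{over } K=\{q\in BV(\Omega):\alpha_1\le q\le\alpha_2\}.$$

They show that this problem has a hidden convexity (see also [10]) and obtain a globally convergent Uzawa algorithm. The function $z$ must be known throughout $\Omega$, and they note that it is often an interpolant of point measurements. If the sensors leave gaps, however, the interpolation error need not be small. One would like an efficient global method that fits the measurements themselves.

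There are positive results for rich data. Harrach [8] gives a convex reformulation of an elliptic coefficient problem with finitely many unknowns and sufficiently many measurements. Wang [17] constructs polynomial-time estimators for (1.1) with a smooth positive source, a sufficiently smooth coefficient and uniformly distributed sensors. On the negative side, certain Markov chain methods fail from a cold start in related regression models [3], and linear systems with interval coefficients lead to NP-hard problems [14]. In discrete diffusion design, the nonconvexity can be confined to the unknown signs of the potential differences [1].

NP-hardness for one fixed pair $\alpha_1,\alpha_2$ would not settle the question. The bounds are rarely known precisely, so a fit violating them by a constant factor would often be acceptable. One might also expect the difficulty to disappear when a good initial guess is available. We show that neither remedy works, even when both are used together.

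Let $\Omega=(0,1)^d$. An *instance* consists of

- a function $f$, with $|f|\le1$, that is constant on each cube of a uniform mesh of size $1/n$;
- mesh nodes $x_1,\dots,x_N$ and values $z_1,\dots,z_N$;
- a tolerance $\delta\ge1/n$.

All these numbers are rational and listed explicitly. Let $\mathcal M$ be the set of measurable symmetric matrix fields with $\Lambda^{-1}I\le A\le\Lambda I$. Let $u(A)$ solve (1.1) with coefficient $A$, and put

$$E(A)=\max_i|u(A)(x_i)-z_i|.$$

**Theorem 1.1.** *Fix $d\ge2$, $0<\varepsilon\le1/2$, $\Lambda\ge2$ and $k\in\mathbb N$. It is NP-hard to distinguish the following two cases.*

(a) *There is a scalar $q^\dagger\in BV(\Omega)$ with $|q^\dagger-1|\le\varepsilon$, $\int_\Omega|Dq^\dagger|\le n$ and $E(q^\dagger)\le\delta N^{-k}$.*

(b) *$E(A)>\delta$ for every $A\in\mathcal M$.*

*This holds even when the $x_i$ are all the nodes of a uniform grid, except for a fraction at most $\varepsilon$.*

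In case (a) the constant 1 is uniformly $\varepsilon$-close to $q^\dagger$. Yet finding any fitting coefficient in the much larger class $\mathcal M$ is intractable unless P = NP (Corollary 5.1). We know of no published result of this kind.

The proof makes the data describe an electrical network. A source-free region where the measured potential is constant acts as an insulator for every $A\in\mathcal M$. A region with a strong known field can carry extra current at the price of a small change in $q$, so it acts as a conductor. The unmeasured regions are straight tubes, and the maximum principle turns them into nonlinear elements whose laws hold throughout $\mathcal M$.

Section 2 converts networks into instances, and section 3 constructs the elements. Section 4 proves Theorem 1.1, from the inapproximability of hypergraph vertex cover when $d\ge3$ and from planar satisfiability when $d=2$. Section 5 gives the consequences for algorithms.

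Below, $C$ and $c$ are positive constants depending only on $d,\varepsilon,\Lambda$. The size of the combinatorial problem is $m$, and $P$ denotes a bound of the form $Cm^C$, which may change from line to line. We set $\varepsilon_0=\varepsilon^2/16$. A function $w$ is *$A$-harmonic* if $\nabla\cdot(A\nabla w)=0$. We use the De Giorgi–Nash–Moser theory [6, Chapter 8] freely. The number $\gamma>0$ is a Hölder exponent valid for all $A\in\mathcal M$, up to the boundary of a box with Lipschitz data.

## 2. The network problem

We first define the current through a face for a rough coefficient. Let $\Sigma=\{0\}\times Y$ be a face of a unit lattice cube, in coordinates $(s,y)$, and let $\varrho(y)=\operatorname{dist}(y,\partial Y)$. The *lens* of $\Sigma$ is

$$D_\Sigma=\{(s,y):y\in Y,\ |s|<\varrho(y)/2\}.$$

On $D_\Sigma$, let $\chi_\Sigma$ be $\frac12+2s/\varrho(y)$ truncated to $[0,1]$. The *current* of an $A$-harmonic function $w$ through $\Sigma$, in the direction of increasing $s$, is

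$$J_\Sigma(w)=-\int_{D_\Sigma}A\nabla w\cdot\nabla\chi_\Sigma\,dx.$$

When $A\nabla w$ is bounded and continuous, this equals $-\int_\Sigma (A\nabla w)\cdot e_s\,dy$.

**Lemma 2.1.** *If $A\in\mathcal M$ and $w$ is $A$-harmonic in $D_\Sigma$, then*

$$\int_{D_\Sigma}|\nabla w||\nabla\chi_\Sigma|\,dx\le C\big(\|w\|_{L^\infty(D_\Sigma)}[w]_{C^\gamma(D_\Sigma)}\big)^{1/2}.$$

*Proof.* The gradient $\nabla\chi_\Sigma$ is supported in $|s|\le\varrho/4$ and bounded by $C/\varrho$. For dyadic $t$, cover the part of its support where $t\le\varrho\le2t$ by $Ct^{2-d}$ balls of radius $ct$ whose doubles lie in $D_\Sigma$. By Caccioppoli's inequality, the integral of $|\nabla w|$ over one ball is at most $Ct^{d-1}$ times the oscillation of $w$ on its double. This part therefore contributes at most

$$C\min\{\|w\|_\infty,[w]_\gamma t^\gamma\}\le C(\|w\|_\infty[w]_\gamma)^{1/2}t^{\gamma/2}.$$

Sum over $t$. ∎

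A *network* consists of the following objects.

1. An open cube $B$, divided into unit lattice cubes called *cells*. Each cell has a label, and cells touching $\partial B$ have the label $O$. A face between cells with different labels is a *barrier*.
2. *Tubes*, which are open boxes formed by a single row of cells. Their closures are disjoint and lie in $B$. No face on the boundary of a tube is a barrier. A barrier inside a tube is a *gate*.
3. A rational *source* $f_\Pi$ for each pool $\Pi$, with $\sum f_\Pi=0$. A *pool* is a maximal set of cells outside the tubes that is connected through faces other than barriers. Each label $i\ne O$ must have exactly one pool, whose source we write $f_i$.
4. A Lipschitz function $b$ on $\bar B$ minus the tubes. It vanishes on $\partial B$ and is constant on the lens of each barrier that is not a gate.

In all our networks the side of $B$, the sources and the $C^{1,1}$ norm of $b$ on each cell are at most $P$. The network, and any requested number of digits of $b$, can be computed in polynomial time.

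For $A\in\mathcal M$, let $v_A$ be the $A$-harmonic extension of $b$ into the tubes. Let $\Phi_i(A)$ be the total current of $v_A$ that leaves the label $i$ through gates.

A *regular state* is a symmetric matrix field $A$ on the tubes, constant on each cell, such that $|A-I|\le\varepsilon_0$ and $v_A$ has $C^{1,1/2}$ norm at most $P$ on each cell. It is *balanced* if

$$\int_{\Gamma_\Pi}A\nabla v_A\cdot\nu=f_\Pi\quad\text{for every pool }\Pi.\tag{2.1}$$

Here $\Gamma_\Pi$ is the part of the tube boundaries adjacent to $\Pi$, and $\nu$ points out of the tubes. For a label $i\neq O$, (2.1) says that $\Phi_i(A)=f_i$. The equations (2.1) sum to $0=0$, so any one of them follows from the others.

The aim of this section is the following theorem.

**Theorem 2.2.** *Given a network and a rational $\mu\in[1/P,1]$, one can compute in time polynomial in $m$ an instance with the grid property of Theorem 1.1 such that:*

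(i) *if $A\in\mathcal M$ and $E(A)\le\delta$, then $|\Phi_i(A)-f_i|\le\mu/2$ for all labels $i\ne O$;*

(ii) *if the network has a balanced regular state, then the instance is in case* (a).

*In* (i), *$\Omega$ is identified with $B$ by scaling.*

Two lemmas are needed for (ii). For a cell outside the tubes, its *trimmed cell* is what remains after removing the lenses of its barriers. Distinct lenses are disjoint. Trimmed cells are rational polyhedra of finitely many shapes. Each is star-shaped with respect to a ball about its center and contains the concentric cube of side $1/4$. Define $f_0$ by spreading each $f_\Pi$ uniformly over one such small cube in $\Pi$.

**Lemma 2.3.** *For a balanced regular state there is a field $\sigma_0$ with $|\sigma_0|\le P$ and $-\nabla\cdot\sigma_0=f_0$ in $\mathbb R^d$. It equals $A\nabla v_A$ in the tubes and vanishes outside the tubes and the trimmed cells.*

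*Proof.* Let $\Pi^\circ$ be the union of the trimmed cells of a pool $\Pi$. By (2.1), the functional

$$\ell(\phi)=\int_{\Pi^\circ}f_0\phi-\int_{\Gamma_\Pi}(A\nabla v_A\cdot\nu)\phi,\qquad\phi\in C^1(\mathbb R^d),$$

vanishes on constants. The Poincaré and trace inequalities in $W^{1,1}$ hold uniformly on trimmed cells. Neighboring trimmed cells of $\Pi$ share a full face, so the means of $\phi$ on them differ by at most $C\|\nabla\phi\|_{L^1(\Pi^\circ)}$. Chaining through at most $P$ cells gives $|\ell(\phi)|\le P\|\nabla\phi\|_{L^1(\Pi^\circ)}$.

By the Hahn–Banach theorem, $\ell(\phi)=\int_{\Pi^\circ}\sigma_0\cdot\nabla\phi$ for a field with $|\sigma_0|\le P$. Summing over the pools and integrating by parts in the tubes gives $\int\sigma_0\cdot\nabla\phi=\int f_0\phi$. ∎

The next lemma is a quantitative form of the classical lamination construction [15].

**Lemma 2.4.** *Let $Q$ be a cube of side $\rho^2$, with $\rho\le1/8$, and let $e,j\in\mathbb R^d$ satisfy $|j-e|\le\varepsilon_0|e|$. There are a scalar $q$ on $Q$, a Lipschitz function $\psi$ and a divergence-free field $G$ on $\mathbb R^d$, the last two vanishing outside $Q$, such that*

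$$|q-1|\le\varepsilon,\qquad\int_Q|Dq|\le C\rho^{-3}|Q|,\qquad\rho^{-3}|\psi|+|\nabla\psi|+|G|\le C|e|,$$

*and $q(e+\nabla\psi)=j+G$ on $Q$ outside a set of measure $C\rho|Q|$.*

*Proof.* If $j=e$, take $q=1$, $\psi=0$ and $G=0$. Otherwise put $\tau=|j-e|/|e|$. Choose a unit vector $\xi$ with $e-2(\xi\cdot e)\xi=(j-e)/\tau$, and let $t^2=2\tau/(1+\tau)$.

Let $X$ be a fixed periodic triangular wave with slopes $\pm1$, and evaluate $X$ and $X'$ at $\xi\cdot x/\rho^3$. The function $q=(1+\tau)(1+tX')$ satisfies the stated bounds. Comparing the components along and across $\xi$ gives

$$q\big(e-tX'(\xi\cdot e)\xi\big)=j+(1+\tau)tX'\big(e-(\xi\cdot e)\xi\big).$$

Let $\zeta$ be a cutoff supported in $Q$, equal to 1 outside a boundary layer of width $\rho^3$, with $|\nabla\zeta|\le C\rho^{-3}$. Take

$$\psi=-t\rho^3(\xi\cdot e)\zeta X,\qquad G_a=(1+\tau)t\rho^3\sum_l\partial_l\big(\zeta X\,(e_a\xi_l-\xi_ae_l)\big).$$

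Antisymmetry gives $\nabla\cdot G=0$, and the required identity holds off the boundary layer. ∎

*Proof of Theorem 2.2.* Adding cells with label $O$ and $b=0$ around $B$, we may assume that the tubes occupy at most a fraction $\varepsilon$ of $B$. We work on $B$ and choose parameters $M,\delta,h,\rho$ in that order. Bounds written $P$ do not depend on $\delta$, $h$ or $\rho$.

*The instance.* Triangulate each shape of trimmed cell, once and for all, with rational vertices. On each simplex let $w$ be the smallest barycentric coordinate, and put $w=0$ elsewhere. Then $w$ is continuous and piecewise affine, and $d^{-1/2}\le|\nabla w|\le C$ a.e. in the trimmed cells. Let $\mathcal S$ be the union of the boundaries of the cells, the lenses and the affine pieces of $w$.

Let $P_1$ be an a priori polynomial bound for $\|\sigma_0\|_\infty+\|\nabla b\|_\infty$, with $\sigma_0$ as in Lemma 2.3. Choose an integer $M\le P$ with

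$$\varepsilon_0(Md^{-1/2}-P_1)\ge P_1.\tag{2.2}$$

Take $1/h\in\mathbb N$ and $1/\rho\in(8/h)\mathbb N$. On the cubic mesh of size $\rho$, define a lowest-order Raviart–Thomas field $F$ as follows. Its normal component equals that of $\nabla w$ on mesh faces at distance at least $d\rho$ from $\mathcal S$, and is zero on all other faces. Thus $|F|\le C$, $F$ is compactly supported inside the trimmed cells, and $F=\nabla w$ outside a $C\rho$-neighborhood of $\mathcal S$. Put

$$f=f_0-M\nabla\cdot F,\qquad z=b+Mw.$$

The function $f$ is piecewise constant and vanishes in the tubes and lenses. Its integral over a pool $\Pi$ is $f_\Pi$.

The points $x_i$ are the nodes of the grid of size $h$ that do not lie in a tube. The value $z_i$ is a rational number within $\delta N^{-k}/2$ of $z(x_i)$.

*Proof of* (i). Write $u=u(A)$. Since $|f_0|+M|F|\le P$, the $C^\gamma$ norm of $u$ is at most $P$. The same holds for $v_A$. Choose $h$ with $Ph^\gamma\le\delta$. Then $E(A)\le\delta$ gives $|u-z|\le3\delta$ outside the tubes. As $z=b$ on their boundaries, the maximum principle gives $|u-v_A|\le3\delta$ inside them. By Lemma 2.1,

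$$|J_\Sigma(u)-J_\Sigma(v_A)|\le P\sqrt\delta\ \text{ at gates},\qquad|J_\Sigma(u)|\le P\sqrt\delta\ \text{ at other barriers}.\tag{2.3}$$

Fix $i\ne O$. Let $\chi$ be the indicator function of the cells labeled $i$, replaced by $\chi_\Sigma$ or $1-\chi_\Sigma$ in the lenses of the barriers bounding them. It is locally Lipschitz away from the union $Z$ of the $(d-2)$-dimensional edges of these barriers.

Test the equation with $\chi\zeta_t$, where $\zeta_t$ vanishes within distance $t$ of $Z$, equals 1 beyond distance $2t$, and satisfies $|\nabla\zeta_t|\le1/t$. Since $Z$ has codimension two, $\|\nabla\zeta_t\|_{L^2}$ stays bounded as $t\to0$, while the measure of its support tends to zero. Hence $\int|\nabla u||\nabla\zeta_t|\to0$. Lemma 2.1 and dominated convergence now give

$$f_i=\int A\nabla u\cdot\nabla\chi\,dx.$$

The right side is the total current of $u$ leaving the label $i$ through barriers. By (2.3), $|\Phi_i(A)-f_i|\le P\sqrt\delta$. This is at most $\mu/2$ for a suitable inverse polynomial $\delta$.

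*Proof of* (ii). Let $A$ be a balanced regular state, and extend $z$ into the tubes by $v_A$. Let $\phi_\rho$ be a standard mollifier and put $\sigma=\sigma_0*\phi_\rho+MF$.

Divide $B$ into cubes of side $\rho^2$. On cubes that meet the $C\rho$-neighborhood of $\mathcal S$, put $e=j=0$. On every other cube let $e$ be the value of $\nabla z$ at its center, and let $j$ be

- $Ae$, if the cube lies in a tube;
- $0$, if it lies in a lens outside the tubes;
- the value of $\sigma$ at its center, if it lies in a trimmed cell.

In each case $|j-e|\le\varepsilon_0|e|$. In the second case $e=0$, and in the third we use (2.2).

The quantity $|\nabla z-e|+|\sigma-j|$ is at most $P\rho^{1/2}$ on these cubes. On the remaining cubes it is at most $P$, and their total volume is at most $P\rho$.

Apply Lemma 2.4 on every cube. This gives $q^\dagger$ with $|q^\dagger-1|\le\varepsilon$ and $\int_B|Dq^\dagger|\le P\rho^{-3}$. The functions $\tilde z=z+\sum\psi\in H_0^1(B)$ and $\tilde\sigma=\sigma+\sum G$ satisfy

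$$\|\tilde z-z\|_\infty\le P\rho^3,\qquad\|q^\dagger\nabla\tilde z-\tilde\sigma\|_{L^{2d}}+\|f_0-f_0*\phi_\rho\|_{L^{2d}}\le P\rho^{1/(2d)}.$$

Moreover,

$$-\nabla\cdot\big(q^\dagger\nabla(u(q^\dagger)-\tilde z)\big)=f_0-f_0*\ph_\rho+\nabla\cdot(q^\dagger\nabla\tilde z-\tilde\sigma).$$

The global $L^\infty$ estimate [6, Theorem 8.16] yields $\|u(q^\dagger)-z\|_\infty\le P\rho^{1/(2d)}$. Since $\delta$ and $N$ are already fixed, an inverse polynomial $\rho$ makes this at most $\delta N^{-k}/2$.

Finally, scale $B$ to $\Omega$, and divide $f$, $z_i$ and $\delta$ by a common polynomial factor so that $|f|\le1$. Refine the mesh by a polynomial factor until $n$ exceeds $1/\delta$ and the bound on the total variation. ∎

## 3. The network elements

We write a tube as an interval in $s$ times $Y=(0,1)^{d-1}$. The following estimates hold for every coefficient in $\mathcal M$.

**Lemma 3.1.** *Let $A\in\mathcal M$, and let $w$ be $A$-harmonic in a tube $T$, with Lipschitz boundary values. Let $J$ be its current through a section $s=s_*$ at distance at least 1 from both ends.*

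(a) *If $w=0$ on the lateral boundary for $|s-s_*|\le1$, and $W=\max_{|s-s_*|\le1}|w|$, then*

$$\max_{s=s_*}|w|\le\theta W,\qquad|J|\le CW,$$

*where $\theta=\theta(d,\Lambda)<1$.*

(b) *If $w=0$ on $\Gamma=\partial T\cap\{s>s_*-1\}$ and $w\ge0$ near $\Gamma$, then $J\ge0$.*

(c) *If in addition $w\ge0$ in $T$, $d\ge3$, and $T$ extends to $s=s_*+3$, then $J\ge c_0\max_{s=s_*+2}w$, where $c_0=c_0(d,\Lambda)>0$.*

*Proof.* Extend $w$ by zero and $A$ by $I$.

(a) The function $W-|w|$ is a nonnegative supersolution in the slab $|s-s_*|<1$, and it equals $W$ outside $T$. The weak Harnack inequality gives the first bound. The boundary Hölder estimate and Lemma 2.1 give the second.

(b) The extension is a subsolution in $\{s>s_*-1\}$. Hence $\lambda=\nabla\cdot(A\nabla w)$ is a nonnegative measure there, carried by $\Gamma$. Take the indicator of $\{s>s_*\}$, modify it in the lenses on the plane $s=s_*$, and cut it off near their edges as in the proof of Theorem 2.2(i). Testing with this function and passing to the limit gives

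$$J\ge\lambda(\{s>s_*+1\})\ge0.$$

(c) Let $Q=(s_*+1,s_*+3)\times(-2,3)^{d-1}$, and let $H$ be $A$-harmonic in $Q$ with boundary values $w$. Then $H\ge w$, and $H-w$ is the Green potential of $\lambda|_Q$.

The point $x_0=(s_*+2,-1,\dots,-1)$ has distance at least 1 from $T$. The Green function bound $C|x-x_0|^{2-d}$ of [12] therefore gives $H(x_0)\le C\lambda(Q)\le CJ$. Harnack's inequality gives $\max_{s=s_*+2}w\le CH(x_0)$. ∎

For regular states we use the matrices $A_a=\operatorname{diag}(1,a,\dots,a)$ with $|a-1|\le\varepsilon_0$. Put

$$\varphi(y)=\prod_l\sin\pi y_l,\qquad\kappa(a)=\pi\sqrt{(d-1)a},\qquad\kappa_-=\kappa(1-\varepsilon_0)<\kappa_+=\kappa(1).$$

On $(s_0,s_1)\times Y$, the $A_a$-harmonic function with data $S\varphi$ at $s=s_0$, where $S>0$, and zero elsewhere is

$$S\varphi(y)\frac{\sinh\kappa(s_1-s)}{\sinh\kappa(s_1-s_0)},\qquad\kappa=\kappa(a).$$

Its current through the section at $s$ satisfies

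$$C^{-1}Se^{-\kappa(s-s_0)}\le J\le CSe^{-\kappa(s-s_0)}.\tag{3.1}$$

A *diode* is a tube $(-L_D,1)\times Y$ with a gate at $s=0$. Its boundary data are a constant, plus $S_D\varphi$ on the left end.

**Lemma 3.2.** *For rational $0<\iota\le1/2$ one can compute an integer $L_D\le C\log(1/\iota)$ and a rational $S_D\le\iota^{-C}$ with the following properties. The current through the diode is nonnegative for every $A\in\mathcal M$. Every current in $[\iota,1/\iota]$ is attained with some $A_a$.*

*Proof.* The sign follows from Lemma 3.1(b). Take $S_D$ comparable to $C\iota^{-1}e^{\kappa_-L_D}$. By (3.1), the current is at least $1/\iota$ for $a=1-\varepsilon_0$. For $a=1$ it is at most $C\iota^{-1}e^{-(\kappa_+-\kappa_-)L_D}$, which is below $\iota$ for a suitable $L_D$. The current is continuous in $a$. ∎

The second element delivers current only against a fixed charge. Let $b_0(s)$ equal $-1$ for $s\le0$, $-1+3s^2-2s^3$ on $[0,1]$, and $0$ for $s\ge1$.

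A *relay* is a tube $(-\ell_1,L+1)\times Y$ with boundary data $b_0(s)$, plus $S\varphi$ on the left end. Its gates are at $s=-\ell_0$ and $s=L$, and its currents there are $J_1$ and $J_2$.

**Lemma 3.3.** *Let $d\ge3$. There are integers $\ell_0,\ell_1$ and positive rationals $S,\omega,C_1$, depending only on $d,\varepsilon,\Lambda$, such that the following hold for all $L\ge3$.*

(i) *For every $A\in\mathcal M$ we have $J_1\ge-\omega$. If $J_2>0$, then $J_1\ge15\omega$.*

(ii) *In the open state $A=A_{1-\varepsilon_0}$,*

$$J_1\le C_1,\qquad C_1^{-1}e^{-\kappa_-L}\le J_2\le C_1e^{-\kappa_-L}.$$

(iii) *In the closed state $A=I$,*

$$J_1\le2\omega,\qquad|J_2|\le C_1e^{-\kappa_+L}.$$

*Proof.* Write $v_A=-1+H+g$. Here $H\ge0$ has data $S\varphi$ on the left end and zero elsewhere, and $g$ has data $b_0+1$, so that $0\le g\le1$. We shall have $\ell_1\ge\ell_0+2$. The maximum principle and repeated use of Lemma 3.1(a) give $g\le\theta^l$ on $\{s\le-l\}$, for $0\le l\le\ell_0$.

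Fix $\omega\le c_0/32$. By Lemma 3.1(a) we can choose $\ell_0\ge3$ so that, for all $A\in\mathcal M$,

$$|J_1(g)|\le\omega,\qquad g\le\tfrac12\ \text{ on }\{s=2-\ell_0\}.$$

Since $J_1(H)\ge0$, we get $J_1\ge-\omega$.

Suppose that $v_A\le0$ on the section $s=2-\ell_0$. Then $v_A\le0$ to the right of it, and Lemma 3.1(b) applied to $-v_A$ gives $J_2\le0$. Thus $J_2>0$ forces $H>1/2$ somewhere on that section. Lemma 3.1(c) then gives $J_1(H)\ge16\omega$. This proves (i) for any $S>0$.

Now let $A=A_a$. The function $1-g$ is bounded by 1 and vanishes on the boundary for $s\ge1$. Its sine expansion in $y$ gives $|J_2(g)|\le Ce^{-\kappa(a)L}$.

Take $S$ between $C_0e^{\kappa_-\ell_1}$ and $2C_0e^{\kappa_-\ell_1}$. By (3.1), $C_0$ can be fixed, independently of $\ell_1$ and $L$, so that $J_2\ge e^{-\kappa_-L}$ in the open state. In the closed state,

$$J_1(H)\le CC_0e^{\kappa_+\ell_0-(\kappa_+-\kappa_-)\ell_1},$$

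which is at most $\omega$ once $\ell_1$ is large. The remaining bounds follow from (3.1). ∎

The third element is planar. It rests on the fact that a ridge and a valley cannot cross. A discrete conflict of this kind underlies the hardness result of Gray, Kammer, Löffler and Silveira [7] for imprecise terrains.

Let $b_1$ be an odd, piecewise polynomial $C^{1,1}$ function that is positive on $(\ell,2\ell)$ and zero elsewhere on $[0,\infty)$. Here $\ell<1/4$. Put $\bar b=\int_0^\infty b_1$.

A *switch* is a tube $(-L-1,L+1)\times(0,1)$ with data $b_1(s)$ on the bottom side $y=0$, and zero elsewhere. Its gates are at $s=\pm L$. Let $J_1$ and $J_2$ be the currents through the left and right gates, both measured **from right to left**. Thus $J_1$ is delivered at the left end and $J_2$ is withdrawn at the right end.

**Lemma 3.4.** *Let $d=2$. For a sufficiently small fixed $\ell$ there is $C_1$ such that the following hold for all sufficiently large $L$.*

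(i) *For no $A\in\mathcal M$ are $J_1$ and $J_2$ both positive.*

(ii) *Let $a'\in[1,1+\varepsilon_0]$, and let $A=A_{1-\varepsilon_0}$ for $s<0$ and $A=A_{a'}$ for $s>0$. Then*

$$C_1^{-1}e^{-\kappa_-L}\le J_1\le C_1e^{-\kappa_-L},\qquad|J_2|\le C_1e^{-\kappa_+L}.$$

*Between the gates, the upward currents through the top and bottom sides both equal*

$$(a'-1+\varepsilon_0)\bar b+O(e^{-\kappa_-L}).$$

(iii) *Reflecting this coefficient in $s$ interchanges $J_1$ and $J_2$ and reverses the upward currents.*

*Proof.* (i) Write $v=v_A$, and let $\Gamma_\pm=\partial T\cap\{\pm s\ge L-1\}$. If $J_1>0$, then Lemma 3.1(b) shows that $\{v>0\}$ accumulates at some point $x_0\in\Gamma_-$.

Extend $v$ across the boundary near $x_0$ by odd reflection, twice at a corner, and reflect $A$ accordingly. A planar $A$-harmonic function is locally a harmonic function composed with a homeomorphism [2, Chapter 16]. Hence, near $x_0$, the set $\{v>0\}$ consists of finitely many topological sectors. These avoid the lines of reflection, so one of them lies in $T$.

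By the maximum principle, the component of $\{v>0\}$ containing this sector reaches the bottom interval $(\ell,2\ell)$. There is therefore an arc from that interval to $x_0$ on which $v>0$, except at $x_0$.

In the same way, $J_2>0$ gives an arc from the bottom interval $(-2\ell,-\ell)$ to $\Gamma_+$ on which $v<0$, except at its last point. The two arcs are disjoint, but their endpoints alternate around $\partial T$. This is impossible.

(ii) The equation is $v_{ss}+a(s)v_{yy}=0$. The first sine coefficient $g(s)=2\int_0^1v\sin\pi y\,dy$ satisfies

$$-g''+\pi^2ag=2\pi ab_1,\qquad g(\pm(L+1))=0.$$

Let $g_\pm$ solve the homogeneous equation with $g_\pm(0)=1$ and $g_\pm(\pm(L+1))=0$. For $s<-2\ell$,

$$g(s)=\frac{2\pi g_-(s)}{g_-'(0)-g_+'(0)}\int g_+ab_1\,ds'.$$

The denominator lies between $c$ and $C$, and $|g_+-1|\le C\ell$ on the support of $b_1$. Also $\int ab_1=(a'-1+\varepsilon_0)\bar b\ge\varepsilon_0\bar b$. For small $\ell$ the displayed integral is therefore at least $\varepsilon_0\bar b/2$.

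It follows that the contribution $(2/\pi)g'(-L)$ of the first mode to $J_1$ is positive and comparable to $e^{-\kappa_-L}$. Since $|v|\le\max b_1$, the higher modes contribute $O(e^{-2\kappa_-L})$. On the right, all modes decay at a rate of at least $\kappa_+$, which bounds $J_2$.

Finally, multiply the equation by $y$, and then by $1-y$, and integrate over $|s|<L$. Each upward current equals $\int ab_1$, up to terms at the gates of size $O(e^{-\kappa_-L})$.

(iii) The new solution is $-v(-s,y)$. ∎

All the states above are regular when $L\le C\log m$ and $\iota\ge1/P$. The diode solution is explicit. For the relay, subtract $H+b_0(s)$, and for the switch, subtract $(1-y)b_1(s)$. The remainder has zero boundary values and a bounded right-hand side, so odd reflection and interior $W^{2,p}$ estimates apply. Near the interface $s=0$ of a switch, the reflected equation is homogeneous and can be differentiated in $y$. This bounds the derivatives involving $y$, and then $v_{ss}=-av_{yy}$ is bounded as well.

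## 4. The reductions

Both networks contain labels called *suppliers*, with source $\mu$, and *customers*, with source $-\eta$. There are at most $m$ of each. A customer is fed through diodes by at most $r$ suppliers, where $r\ge3$ is a constant, and it has no other gates. Each supplier also has a diode leading to $O$. Its only other gate belongs to a relay or a switch, and the current entering there is its *input*.

Since $\kappa_-<\kappa_+$, we can choose $L\le C\log m$ and a rational $\mu\in[1/P,1]$ such that

$$\eta=2r\mu,\qquad C_1e^{-\kappa_+L}\le\mu/2,\qquad C_1^{-1}e^{-\kappa_-L}\ge m\eta.\tag{4.1}$$

We can also make $me^{-\kappa_-L}$ smaller than any prescribed constant. All diodes are taken from Lemma 3.2 with $\iota=\mu/(Cm)$, where $C\ge4$ is so large that $1/\iota$ exceeds every current required below.

**Lemma 4.1.** (i) *Suppose $A\in\mathcal M$ and $|\Phi_i(A)-f_i|\le\mu/2$ at all suppliers and customers. Then each customer has a supplier with positive input.*

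(ii) *Suppose that each supplier is either open, with input in $[m\eta,C_1e^{-\kappa_-L}]$, or closed, with input of modulus at most $\mu/2$. If each customer has an open supplier, the diodes can be set so that $\Phi_i=f_i$ at all suppliers and customers. For a fixed set of open suppliers, their currents are $O(e^{-\kappa_-L})$ and depend continuously on the inputs.*

*Proof.* (i) Diode currents are nonnegative. A supplier with nonpositive input therefore sends at most $3\mu/2$ through any diode. A customer receives at least $\eta-\mu/2>3r\mu/2$.

(ii) For each customer choose one open supplier. Let every other diode entering that customer carry $\iota$, and let the chosen diode bring the total to $\eta$. A closed supplier is left with a surplus of at least $\mu/2-m\iota\ge\iota$, and an open one with a surplus of at least $\mu$. Send each surplus to $O$. ∎

*Proof of Theorem 1.1 for $d\ge3$.* We use the following gap, established in the proof of the main theorem of Dinur, Guruswami, Khot and Regev [5]. Fix $r\ge3$ and $\tau>0$, and consider hypergraphs with edges of size at most $r$ and total vertex weight 1. It is NP-hard to distinguish those with a vertex cover of weight at most $1/(r-1)+\tau$ from those in which every cover has weight at least $1-\tau$.

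Take $\tau=1/(2r)$, and let $R$ be $r$ times the number of vertices. Replace a vertex of weight $t$ by $\lceil Rt\rceil$ copies, and each edge by all choices of copies of its vertices. A minimal cover contains all copies of a vertex or none. Hence, for unweighted hypergraphs on $p$ vertices, it is NP-hard to distinguish

$$\text{some cover has at most }3p/r\text{ vertices}\quad\text{from}\quad\text{every cover has more than }p/2.\tag{4.2}$$

Fix $r\ge\max\{7,3C_1/\omega\}$, with the constants of Lemma 3.3. This is possible because they do not depend on $L$. Number the vertices $j=1,\dots,p$ and the edges $e=1,\dots,p'$. Let $m=p+p'$, and choose the parameters in (4.1) with $\mu\le\omega$.

*The network.* For $1\le j\le p$ and $0\le e\le p'$, put

$$Y_{je}=(5j,5j+5)\times(5e,5e+5)\times(0,5)^{d-3},$$

and let $y_{je}$ be its central unit cube. Set $L'=L+L_D+5$ and assign the following labels.

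| Label | Cells | Source |
|---|---|---|
| budget $W$ | $(-\ell_1-L_D-3,\,-\ell_0)\times\bigcup_{j,e}Y_{je}$ | $4\omega p$ |
| supplier $j$ | $(L,L')\times\bigcup_eY_{je}$ | $\mu$ |
| customer $e\ge1$ | $(L',L'+2)\times\bigcup_jY_{je}$ | $-\eta$ |

Let $B$ contain these boxes with a margin of three cells. All remaining cells have the label $O$, whose source makes the total zero. Insert the following tubes.

- For each $j$, a relay over $y_{j0}$. Its first gate leads from $W$ to $O$, and its second from $O$ to supplier $j$.
- For each incidence $j\in e$, a diode over $y_{je}$ with gate at $s=L'$.
- For each $j$, a diode over $y_{j0}$ with gate at $s=L'$. It leads from supplier $j$ to $O$.
- One diode over $y_{11}$ with gate at $s=-\ell_0$. It leads from $W$ to $O$.

Every label, including $O$, has exactly one pool.

Let $b$ be $b_0(s)$ times a product of piecewise linear cutoffs that falls from 1 to 0 in the outermost layer of cells. In the cell just left of each tube, add the datum $S\varphi$ or $S_D\varphi$, extended linearly in $s$ to vanish on the opposite face. These cells have no barriers. Thus $b$ is constant on each lens outside the tubes, and we have a network. Apply Theorem 2.2.

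*A small cover gives case* (a). Open the relays of a cover with at most $3p/r$ vertices, and close the others. By (4.1) and Lemma 4.1(ii), all suppliers and customers can be balanced. By Lemma 3.3, the currents $J_1$ sum to at least $-\omega p$ and to at most

$$2\omega p+3C_1p/r\le3\omega p.$$

The last diode balances $W$ by carrying a current in $[\omega p,5\omega p]$. The equation for $O$ follows from the others, so Theorem 2.2(ii) applies.

*The absence of small covers gives case* (b). Suppose that every cover has more than $p/2$ vertices, and that $E(A)\le\delta$ for some $A\in\mathcal M$. By Theorem 2.2(i) and Lemma 4.1(i), the vertices whose relays have $J_2>0$ form a cover. Lemmas 3.2 and 3.3(i) then give

$$\Phi_W(A)\ge15\omega\,\frac p2-\omega\,\frac p2=7\omega p>4\omega p+\frac\mu2.$$

This contradicts Theorem 2.2(i). We have reduced (4.2) to the problem of Theorem 1.1. ∎

*Proof of Theorem 1.1 for $d=2$.* Satisfiability is NP-complete for formulas with at most three literals per clause and a planar incidence graph [11]. We may assume that each variable occurs at most three times, by replacing it with a cycle of copies that imply one another in turn.

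Next, replace each occurrence of a literal $l$ by a new variable $y$, and add the clause $l\vee\neg y$. This preserves planarity and satisfiability.

Form a graph $\mathcal G$ whose vertices are the literals and the clauses. Join each literal to its negation by a *variable edge*, and to the clauses containing it by *occurrence edges*. Among at most three occurrences of a variable, those of one sign are cyclically consecutive. Hence $\mathcal G$ is planar, and its degrees are at most four.

Each new literal occurs only once, so the occurrence edges form a forest. Consequently, in any plane drawing, the faces of $\mathcal G$ can be joined by a dual spanning tree $\mathcal T$ that crosses only variable edges. Let $m$ be the number of vertices plus edges of $\mathcal G$, and take $r=3$.

*The network.* Draw $\mathcal G$ by noncrossing lattice paths in a grid of polynomial size [16]. Enlarge the drawing by a polynomial factor, so that the following objects fit with room between them. Literals are suppliers and clauses are customers. Give the label of a vertex to a wide rectilinear neighborhood of that vertex and of the initial parts of its edges.

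- On a straight stretch of each occurrence edge, let the two regions abut. Insert a diode there from the literal to the clause.
- On a straight stretch of the variable edge of $x$, place a square with a new label $Z_x$ and source $\eta$. Join it to the two literals by two switches that are mirror images of each other. In the coordinates of Lemma 3.4, each has its left end in a literal, its right end in $Z_x$, and the label $O$ between its gates. Their top sides face the same way.
- Attach a diode from each literal to $O$, and one from $O$ to each $Z_x$.

All other cells have the label $O$. Its pools correspond to the faces of $\mathcal G$. One of them receives the source that makes the total zero, and the others have source zero.

The function $b$ vanishes except in the cells next to the nonzero data of diodes and switches, where those data are extended linearly to zero. These cells have no barriers. Apply Theorem 2.2.

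*An unsatisfiable formula gives case* (b). Suppose that $E(A)\le\delta$ for some $A\in\mathcal M$. Then $\Phi_{Z_x}(A)>0$ for every $x$. The diode at $Z_x$ only brings current in, so one of the two switches has $J_2>0$. By Lemma 3.4(i), its literal has nonpositive input. Declare one such literal false for each $x$. By Lemma 4.1(i), every clause contains a literal with positive input, and that literal is true. So the formula is satisfiable.

*A satisfiable formula gives case* (a). Fix a satisfying assignment. For each $x$, put the switch at the true literal in the state of Lemma 3.4(ii), and the other switch in the state of Lemma 3.4(iii). Use the respective parameters

$$a'=1+\frac{\varepsilon_0}2\pm\frac{t_x}{2\bar b},\qquad|t_x|\le t_0:=\varepsilon_0\bar b.$$

Lemma 4.1(ii) balances all literals and clauses. The two switches withdraw at least $m\eta-\mu/2\ge\eta+\iota$ from $Z_x$, so its diode can balance it as well.

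It remains to balance the pools of $O$. The two switches of $x$ transfer the current $t_x+O(e^{-\kappa_-L})$ from the face below them to the face above. All gate currents are $O(e^{-\kappa_-L})$, and the sources have total modulus $O(me^{-\kappa_-L})$.

Set $t_x=0$ on variable edges not crossed by $\mathcal T$. Removing from $\mathcal T$ the edge dual to $x$ divides the faces into two groups. For the group containing the face above the switches, the source plus the incoming current is

$$t_x+R_x(t),\qquad|R_x(t)|\le Cme^{-\kappa_-L}\le t_0,$$

where $R_x$ is continuous in the remaining parameters $t$. The last inequality holds by our choice of $L$.

Brouwer's theorem gives a solution of $t=-R(t)$. The imbalances of the faces sum to zero, and now they also sum to zero on either side of each edge of $\mathcal T$. Hence every face is balanced, and Theorem 2.2(ii) applies. ∎

## 5. Consequences for identification algorithms

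Theorem 1.1 concerns a decision problem. It also rules out algorithms that only have to work on consistent data.

**Corollary 5.1.** *Fix $d,\varepsilon,\Lambda,k$ as in Theorem 1.1. Unless* P = NP, *no polynomial-time algorithm returns, for every instance in case* (a), *a coefficient $A\in\mathcal M$ with $E(A)\le\delta/2$. The output is understood to be piecewise constant or piecewise linear on a uniform mesh, with its rational values listed.*

*Proof.* It suffices to evaluate $E(A)$ for such an output, with error below $\delta/4$, in polynomial time. Running the algorithm with its time limit and checking its output would then distinguish (a) from (b).

The output has polynomially bounded total variation $V$. Extend the problem periodically by odd reflection of $u$. Meyers' estimate [13] gives $\|\nabla u\|_{L^p}\le C$ for some $p>2$. Subtracting the equation from its translate and using Hölder's inequality gives

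$$\|\nabla u(\cdot+y)-\nabla u\|_{L^2}\le C\big((1+V)|y|\big)^{(p-2)/(2p)}.$$

Thus $u$ has polynomially bounded $H^{1+s}$ norm for some fixed $s>0$. By Céa's lemma, linear finite elements on a mesh of polynomial size reach any inverse polynomial accuracy in $H^1$. The discrete system can be solved exactly in polynomial time. Since $\|u\|_{C^\gamma}\le C$, averages of the discrete solution over cubes of inverse polynomial size give the values $u(x_i)$ to the required accuracy. ∎

The same obstruction applies to total variation regularization with the admissible set of [4].

**Corollary 5.2.** *Fix $d\ge2$, $0<\alpha_1<\alpha_2$ and $k\in\mathbb N$. Given an instance and a parameter $\beta$ bounded below by an inverse polynomial in $n$, it is NP-hard to approximate*

$$\inf_{q\in K}\Big\{\sum_{i=1}^N|u(q)(x_i)-z_i|^2+\beta\int_\Omega|Dq|\Big\}$$

*within the factor $N^k$.*

*Proof.* After a constant rescaling, $[1-\varepsilon,1+\varepsilon]\subset[\alpha_1,\alpha_2]\subset[1/\Lambda,\Lambda]$ for suitable $\varepsilon$ and $\Lambda$. Apply Theorem 1.1 with $k+1$ in place of $k$, and take $\beta=\delta^2N^{-2k-1}/n$. The infimum is at most $2\delta^2N^{-2k-1}$ in case (a), and at least $\delta^2$ in case (b). ∎

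*Remark.* These are worst-case results for a single experiment, and they use a sign-changing source that depends on the instance. They do not cover a fixed positive source, so they are consistent with [17]. They are also consistent with [4], because (1.1) is linear in $q$ once $u$ is known everywhere. In our instances the only gaps in the measurements are the tubes. Unless P = NP, no polynomial-time rule for filling such gaps, followed by a polynomial-time method for complete data, can always produce a fitting coefficient within constant factors of the true bounds.
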